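\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\P}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hk}{\mathcal{H}^k}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\RV}{RV}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Domains of attraction for the lower tail in Wicksell's corpuscle
  problem with convex particles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system of similar, isotropically oriented convex particles in $\R^n$ is
cut by a $k$-dimensional plane. For spheres, K\"otzer and Molchanov gave
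sufficient conditions for the profile radii to lie in a domain of
attraction for minima. We replace these by necessary and sufficient
conditions and extend the theory to other shapes. For any convex shape,
only Weibull limits with index in $[1,\gamma]$ can occur, where
$\gamma\leq2$ is determined by the shape and $k$. We characterize
attraction for all but countably many indices below $\gamma$, and at
$\gamma$ itself if the shape is semialgebraic or a certain curvature
integral is finite. Exceptional indices are absent for spheres but occur
for long prolate spheroids.
\end{abstract}

\section{Wicksell's corpuscle problem for convex particles}
\label{sec:model}

Let $K\subset\R^n$ be a convex body, that is, a compact convex set with
interior points. Consider a stationary system of particles, each an
isotropically rotated copy of $\xi K$, where the size $\xi$ has
distribution function $F$. The system is observed in a $k$-dimensional
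plane, $1\leq k\leq n-1$. Put $r=n-k$ and $M_p=\E\xi^p$. We assume
throughout that $F(0)=0$ and $M_r<\infty$.

The \emph{radius} of a profile is the radius of the $k$-dimensional ball
of the same volume. Let $T$ be the radius of $K\cap E$, where $E$ follows
the normalized motion invariant measure on the $k$-planes hitting $K$,
and let $G$ be the distribution function of $T$. A particle of size $x$
is hit with frequency proportional to $x^r$, and its profile radius is
then distributed as $xT$. Hence the profile radii have the distribution
function
\begin{equation}
  \label{eq:wicksell}
  F^{(r)}(t)=\frac1{M_r}\int_0^\infty x^r\,G(t/x)\,dF(x)\,,\quad t>0\,;
\end{equation}
see \cite{jjv} for a detailed derivation when $n=3$, $k=2$. For the unit
ball, $G(t)=1-(1-t^2)^{r/2}$ on $[0,1]$, and \eqref{eq:wicksell} is
Wicksell's equation \cite{wick}.

The upper tail of $F^{(r)}$ was studied for spheres by Drees and Reiss
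\cite{dr}; see \cite{hp} for converse results and \cite{hl,paw,tk} for
spheroids and local sampling designs. The work closest to ours is that of
K\"otzer and Molchanov \cite{km} on the lower tail for spheres. They
assume that $F$ lies in a domain of attraction for minima and deduce that
$F^{(r)}$ is attracted to a Weibull law. Its index is
$\min\{\alpha+r,2\}$ if $F$ varies regularly at $0$ with exponent
$\alpha>0$, and $2$ otherwise. Later, Jacobsen, Mikosch, Rosi\'nski and
Samorodnitsky \cite{jmrs} solved the inverse problem for regular
variation of a product in which one factor has a strictly lighter tail.
For spheres their theorem readily gives a converse at indices below $2$,
and we use it in this way. It does not reach the index $2$, and for other
shapes it cannot be applied without knowing the lower tail of $G$.

Our main result, Theorem~\ref{thm:main}, makes no regularity assumption
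on $F$. For spheres it identifies all $F$ for which $F^{(r)}$ lies in a
domain of attraction (Corollary~\ref{cor:spheres}). It also extends the
theorems of \cite{km} to all semialgebraic bodies and to all bodies for
which the curvature integral \eqref{eq:Phi} is finite, with $2$ replaced
by an exponent $\gamma$ of the shape (Corollary~\ref{cor:km}). Finally,
for arbitrary $K$ and $F$ we determine when the least of $N$ independent
profile radii has exact order $N^{-1/2}$ (Corollary~\ref{cor:root}).

\section{Sample minima and regular variation of products}
\label{sec:rv}

Write $F\in\D(H)$ if the minima of independent samples from $F$ converge
in distribution, after affine normalization, to a nondegenerate law $H$.
Up to type, $H$ is a Fr\'echet law $H_{1,\alpha}$, a Weibull law
$H_{2,\alpha}(x)=1-\exp(-x^\alpha)$, $x>0$, or the Gumbel law $H_3$. Let
$\eta=\inf\{x:F(x)>0\}$. For a measurable function $R$ that is positive
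near $0$, the notation $R\in\RV_0(\beta)$ means $R(yt)/R(t)\to y^\beta$
for all $y>0$. If $\beta=0$, then $R$ is slowly varying. All asymptotic
relations in $t$ refer to $t\downarrow0$, and $R_1\asymp R_2$ means that
the ratio is eventually bounded away from $0$ and $\infty$. The letter
$c$ stands for positive constants whose value may change.

We need the following facts about a distribution with $\eta=0$, see
\cite[Ch.~1]{resn}. It is not attracted to a Fr\'echet law. It belongs
to $\D(H_{2,\alpha})$ if and only if $F\in\RV_0(\alpha)$, and then its
moment of order $-p$ is finite for $0\leq p<\alpha$ and infinite for
$p>\alpha$. If it belongs to $\D(H_3)$, all its negative moments are
finite. We also use Karamata's theorem, the uniform convergence theorem
and Potter's bound \cite[Ch.~1]{bgt}. For bounded nondecreasing
$R\in\RV_0(\beta)$ and $\delta>0$, the last of these gives
\begin{equation}
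  \label{eq:potter}
  R(yt)\leq c\max\{1,y^{\beta+\delta}\}R(t)\,,\quad y>0\,,\ 0<t\leq1\,.
\end{equation}

In the next two lemmas, $T$ is any positive random variable whose
distribution function $G$ is positive on $(0,\infty)$, and $V$ is the
distribution function of a finite nonzero measure on $(0,\infty)$. Put
\[
  Q(t)=\int_0^\infty G(t/x)\,dV(x)=\E V(t/T)\,.
\]
Restricting the integral to $x\leq t$ shows that
\begin{equation}
  \label{eq:basic}
  Q(yt)\geq G(y)V(t)\,,\quad y,t>0\,.
\end{equation}

\begin{lemma}
  \label{lem:sub}
  Let $\beta,\delta>0$ and $\E T^{-\beta-\delta}<\infty$.
  \begin{enumerate}
  \item[(i)] If $V\in\RV_0(\beta)$, then $Q(t)\sim\E(T^{-\beta})V(t)$.
  \item[(ii)] If $Q\in\RV_0(\beta)$ and $\E T^{-\beta-i\theta}\neq0$ for
    all $\theta\in\R$, then $V\in\RV_0(\beta)$.
  \item[(iii)] If $Q\in\RV_0(\beta)$, then $V\asymp Q$.
  \end{enumerate}
\end{lemma}

\begin{proof}
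After passing to reciprocals, (i) is Breiman's lemma \cite{brei} and (ii)
is \cite[Theorem~2.3 and Remark~2.4]{jmrs}. For (iii), note that
$V\leq Q/G(1)$ by \eqref{eq:basic}. For $A\geq1$ and $t\leq1$, this and
\eqref{eq:potter} give
\[
  Q(t)\leq V(At)+c\,Q(t)\,
  \E\bigl(T^{-\beta-\delta}\mathbf 1_{\{T<1/A\}}\bigr)\,.
\]
Thus $V(At)\geq Q(t)/2$ if $A$ is large enough.
\end{proof}

The second lemma concerns the case where $Q$ and $G$ have the same
exponent. Sufficient conditions for this go back to Embrechts and Goldie
\cite{eg}. For related equivalences involving truncated moments, see
\cite{kev}.

\begin{lemma}
  \label{lem:crit}
  Let $G(t)\sim b\,t^\gamma|\log t|^j$ with $b,\gamma>0$ and an integer
  $j\geq0$, and put
  \[
    U(t)=\int_{(t,\infty)}x^{-\gamma}\log^j(x/t)\,dV(x)\,.
  \]
  The following are equivalent: {\rm(i)} $Q\in\RV_0(\gamma)$; {\rm(ii)}
  $V(t)=o(Q(t))$; {\rm(iii)} $U$ is slowly varying. If they hold, then
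  $Q(t)\sim b\,t^\gamma U(t)$.
\end{lemma}

\begin{proof}
Let $\tilde G(y)=b\,y^\gamma|\log y|^j\mathbf 1_{\{y<1\}}$. Then
$\tilde G\leq cG$ and $\int\tilde G(t/x)\,dV(x)=b\,t^\gamma U(t)$. For
fixed $y$ the ratio $G(yt)/G(t)$ is bounded in $t>0$, and hence so is
$Q(yt)/Q(t)$.

Assume (ii). Let $\varphi$ be bounded and measurable with
$\varphi(t)\sim\kappa G(t)$, $\kappa>0$. Given $\eps>0$, there is
$\delta>0$ with
$|\varphi-\kappa G|\leq\eps G+c\mathbf 1_{[\delta,\infty)}$. Since
$V(t/\delta)=o(Q(t))$, it follows that
$\int\varphi(t/x)\,dV(x)\sim\kappa Q(t)$. The choice
$\varphi=G(y\,\cdot)$ gives (i). The choice $\varphi=\tilde G$ gives
$Q(t)\sim b\,t^\gamma U(t)$ and therefore (iii).

Assume (iii). Then
\[
  (\log2)^j\,t^{-\gamma}\bigl(V(t)-V(t/2)\bigr)\leq U(t/4)-U(t)=o(U(t))\,.
\]
Sum the resulting bounds for the increments of $V$ at $t,t/2,t/4,\dots$,
using $U(t/2)\leq2^{\gamma/2}U(t)$ for small $t$. This yields
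$V(t)=o(t^\gamma U(t))$, and (ii) follows from $\tilde G\leq cG$.

Finally assume (i). If $j\geq1$, then \eqref{eq:basic} gives
$\limsup V(t)/Q(t)\leq y^\gamma/G(y)$, and letting $y\downarrow0$ proves
(ii). If $j=0$, put $\ell(y)=y^{-\gamma}G(y)$. The function
\[
  q(t)=t^{-\gamma}Q(t)=\int_0^\infty x^{-\gamma}\ell(t/x)\,dV(x)
\]
is slowly varying. Given $\eps>0$, choose $\delta$ with
$|\ell-b|\leq\eps$ on $(0,\delta]$. Then
$q(t)\sim q(\delta t)\geq(b-\eps)U(t)$. On the other hand
$\ell(y)\leq y^{-\gamma}$, so for $A>1$ and all $y>0$
\[
  \int_1^A\ell(wy)\,\frac{dw}w\leq
  \min\Bigl\{(b+\eps)\log A+\frac{\delta^{-\gamma}}\gamma\,,\
  \frac{y^{-\gamma}}\gamma\Bigr\}\,.
\]
Take $y=t/x$, and use the first bound for $x>t$ and the second for
$x\leq t$. With $V\leq Q/G(1)$ we get
\[
  \int_1^Aq(wt)\,\frac{dw}w\leq
  \Bigl((b+\eps)\log A+\frac{\delta^{-\gamma}}\gamma\Bigr)U(t)
  +\frac{q(t)}{\gamma G(1)}\,.
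\]
The left-hand side is asymptotic to $q(t)\log A$ by the uniform
convergence theorem. Letting $t\downarrow0$, then $A\to\infty$, then
$\eps\downarrow0$, we obtain $q\sim bU$. Thus (iii) holds.
\end{proof}

\section{Small sections of a convex body}
\label{sec:geom}

We now determine the lower tail of $G$. For chords of smooth particles,
its expression through curvatures is classical in scattering theory
\cite{kp,ws}. Fradelizi \cite{frad} studied a related limit involving
small hyperplane sections of smooth bodies. To treat arbitrary bodies we
combine a pointwise limit with an integrable majorant, as Sch\"utt and
Werner \cite{sw} did for the floating body. Our majorant rests on a
comparison of neighbouring caps in the spirit of \cite{elr}, and on a
Vitali argument of the kind used for sections of convex functions in
\cite{cg}.

In the first three lemmas $K$ is a convex body in $\R^{k+1}$ with
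$a\B\subset K\subset\lambda a\B$, where $\B$ is the unit ball. There the
constants $c$ depend only on $k$ and $\lambda$. Let $h$ be the support
function of $K$ and define the caps
\[
  C(v,s)=\{x\in K:\ \ip xv\geq h(v)-s\}\,,\quad v\in\R^{k+1}\,,\ s>0\,.
\]
For $u$ in the unit sphere $S^k$, let $\rho(u,s)$ be the radius of the
section $\{x\in K:\ip xu=h(u)-s\}$. By the Brunn--Minkowski theorem,
$\rho(u,\cdot)$ is concave on $[0,h(u)+h(-u)]$. It is also continuous
there, and $\rho(u,h(u))\geq a$. For $0\leq s'\leq s\leq h(u)$, concavity
gives $\rho(u,s')\leq2\lambda\rho(u,s)$. Consequently
\begin{equation}
  \label{eq:concave}
  \rho(u,s)\geq s/\lambda\,,\qquad \vol C(u,s)\leq c\,s\,\rho(u,s)^k\,,
  \qquad 0<s\leq h(u)\,.
\end{equation}

Let $\sigma$ be spherical Lebesgue measure and $\Hk$ the $k$-dimensional
Hausdorff measure. By Aleksandrov's theorem, $h$ has a second order
Taylor expansion at $\sigma$-almost every $u$. The determinant $f(u)$ of
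its Hessian restricted to $u^\perp$ is the \emph{curvature function} of
$K$. It is the density of the absolutely continuous part of the surface
area measure of $K$, see \cite{hug,schn}. Hence, for Borel sets
$\omega\subset S^k$,
\begin{equation}
  \label{eq:area}
  \int_\omega f\,d\sigma\leq
  \Hk\{x\in\partial K:\ x\text{ has an outer normal in }\omega\}\,.
\end{equation}

\begin{lemma}
  \label{lem:point}
  If $h$ has a second order Taylor expansion at $u\in S^k$, then
  $\rho(u,s)^2/(2s)\to f(u)^{1/k}$ as $s\downarrow0$.
\end{lemma}

\begin{proof}
Let $x_0=\nabla h(u)$. On $u^\perp$ consider the nonnegative convex
function
\[
  \varphi(q)=h(u+q)-h(u)-\ip{x_0}q=\tfrac12\ip{Aq}q+o(|q|^2)\,,
\]
where $\det A=f(u)$. Let $P_s$ be the orthogonal projection of
$C(u,s)-x_0$ onto $u^\perp$. By the minimax theorem its support function
is
\[
  h_{P_s}(q)=\inf_{m>0}\bigl[h(q+mu)-m(h(u)-s)\bigr]-\ip{x_0}q
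  =\inf_{\tau>0}\frac{s+\varphi(\tau q)}\tau\,.
\]
Taking $\tau$ to be a fixed multiple of $\sqrt s$ and optimizing the
multiple gives $\limsup h_{P_s}(q)/\sqrt{2s}\leq\ip{Aq}q^{1/2}$.
Conversely, let $0<\kappa<\ip{Aq}q$, and choose $\tau_0>0$ with
$\varphi(\tau q)\geq\kappa\tau^2/2$ for $\tau\leq\tau_0$. The last
quotient in the display is at least $\sqrt{2\kappa s}$ for
$\tau\leq\tau_0$. By convexity it is at least $\kappa\tau_0/2$ for
$\tau\geq\tau_0$. Thus $h_{P_s}(q)/\sqrt{2s}\to\ip{Aq}q^{1/2}$ for every
$q$. So $P_s/\sqrt{2s}$ converges in the Hausdorff metric to the possibly
degenerate ellipsoid $A^{1/2}(\B\cap u^\perp)$.

For $s<h(u)$, each point of $C(u,s)$ reaches the base of this cap after
moving a distance at most $\lambda s$ towards the origin. The projected
base therefore has the same rescaled limit as $P_s$. Continuity of volume
gives $\rho(u,s)^k/(2s)^{k/2}\to(\det A)^{1/2}$.
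\end{proof}

Each cap defines a norm on $\R^{k+1}$ by
\[
  N_{v,s}(q)=s^{-1}\max\{\ip{x-x'}q:\ x,x'\in C(v,s)\}\,.
\]

\begin{lemma}
  \label{lem:caps}
  The norm $N_{v,s}$ is nonincreasing in $s$. If $N_{v,s}(q)\leq1/2$,
  then $\frac12N_{v,s}\leq N_{v+q,s}\leq2N_{v,s}$, and every maximizer of
  $\ip\cdot{v+q}$ on $K$ lies in $C(v,s)$.
\end{lemma}

\begin{proof}
Let $x_0$ maximize $\ip\cdot v$ on $K$, and put $d(x)=\ip{x_0-x}v$. For
$s'\geq s$, the homothety with centre $x_0$ and ratio $s/s'$ maps
$C(v,s')$ into $C(v,s)$. This proves the first claim. If
$N_{v,s}(q)\leq1/2$, it also shows that
\[
  |\ip{x_0-x}{v+q}-d(x)|\leq\tfrac12\max\{s,d(x)\}\,,\quad x\in K\,.
\]
In particular $0\leq h(v+q)-\ip{x_0}{v+q}\leq s/2$. It follows that
$h(v+q)-\ip x{v+q}$ is at most $2s$ when $d(x)\leq s$, and at least
$d(x)/2$ when $d(x)>s$. This proves the claim about maximizers and gives
\[
  C(v,s)\subset C(v+q,2s)\,,\qquad C(v+q,s)\subset C(v,2s)\,.
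\]
Together with the monotonicity in $s$, these inclusions yield the
inequalities between the norms.
\end{proof}

\begin{lemma}
  \label{lem:max}
  Let $g=f^{-1/k}$, with $g=\infty$ where $f=0$, and let
  $g^*(u)=\sup_{0<s\leq h(u)}s/\rho(u,s)^2$. Then
  $\int g^*\,d\sigma\leq c\int g\,d\sigma$.
\end{lemma}

\begin{proof}
The function $g^*$ is lower semicontinuous, because $\rho(u,\tau h(u))$
is continuous in $u$ for $0<\tau\leq1$. Extend $f$ and $g$ to
$\R^{k+1}\setminus\{0\}$ as functions constant on rays.

Fix $u\in S^k$ and $0<s\leq h(u)$. Write $C=C(u,s)$, $\rho=\rho(u,s)$ and
\[
  D=D(u,s)=\{q:\ N_{u,s}(q)<1/(2\lambda)\}\,.
\]
The cap $C$ contains a homothetic copy of $K$ with ratio
$s/(2\lambda a)$, and hence a ball of radius $s/(2\lambda)$. Therefore
$N_{u,s}(q)\geq|q|/\lambda$, so that $D\subset\frac12\B$. The same ball
gives $\Hk(\partial C)\leq2\lambda(k+1)\vol(C)/s$.

By Lemma~\ref{lem:caps}, all boundary points of $K$ with an outer normal
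in $u+D$ lie in $\partial K\cap C\subset\partial C$. Polar coordinates,
\eqref{eq:area} and \eqref{eq:concave} now give
\begin{equation}
  \label{eq:mass}
  \int_{u+D}f(v)\,dv\leq c\,\Hk(\partial C)\leq c\,\rho^k\,.
\end{equation}
By John's theorem, $C$ lies in a translate of a centred ellipsoid
$\mathcal E$ with $\vol\mathcal E\leq c\vol C$. Then $D$ contains the
interior of $\frac s{4\lambda}\mathcal E^\circ$, where $\mathcal E^\circ$
is the polar ellipsoid. As
$\vol\mathcal E\cdot\vol\mathcal E^\circ=(\vol\B)^2$,
\begin{equation}
  \label{eq:volD}
  \vol D\geq\frac{s^{k+1}}{c\vol C}\geq\frac1c\Bigl(\frac s\rho\Bigr)^k\,.
\end{equation}
By \eqref{eq:mass} and \eqref{eq:volD}, the mean of $f$ over $u+D$ is at
most $c(\rho^2/s)^k$. Markov's inequality provides $c_0=c_0(k,\lambda)$
such that
\begin{equation}
  \label{eq:half}
  g\geq\frac s{c_0\rho^2}\quad\text{on a subset of $u+D$ of volume at
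  least }\tfrac12\vol D\,.
\end{equation}

Next suppose that $u+D(u,s)$ and $u'+D(u',s')$ share a point $v$, and
that $s'\leq s$. Lemma~\ref{lem:caps} gives
$N_{u,s}\leq2N_{v,s}\leq2N_{v,s'}\leq4N_{u',s'}$. Thus
$D(u',s')\subset4D(u,s)$ and
\begin{equation}
  \label{eq:engulf}
  u'+D(u',s')\subset v+2D(u',s')\subset u+9D(u,s)\,.
\end{equation}

For $y>0$, let $O$ be the union of the open sets $u+D(u,s)$ over all
pairs with $s/\rho(u,s)^2>y$. Since $N_{u,s}(u)=1$, it contains $\tau u$
whenever $g^*(u)>y$ and $|\tau-1|<1/(2\lambda)$. Hence
$\sigma\{g^*>y\}\leq c\vol O$. Cover a compact subset of $O$ by finitely
many of these sets. Go through them in order of decreasing $s$, keeping a
set if it is disjoint from those already kept. By \eqref{eq:engulf} and
\eqref{eq:half}, the compact subset has volume at most
\[
  9^{k+1}\sum_{\text{kept}}\vol D(u,s)\leq
  2\cdot9^{k+1}\vol\{v\in\tfrac32\B:\ g(v)\geq y/c_0\}\,.
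\]
Therefore $\sigma\{g^*>y\}\leq c\,\sigma\{g\geq y/c_0\}$, and integration
over $y$ finishes the proof.
\end{proof}

Return to a convex body $K\subset\R^n$, with the origin chosen in its
interior. Let $L$ be a uniform random linear subspace of dimension $k+1$,
and let $u$ be a uniform random unit vector in $L$. Denote by $h_L$ and
$f_L$ the support and curvature functions of $K\cap L$, regarded as a
body in $L$. Define
\begin{equation}
  \label{eq:Phi}
  \Phi(K)=\frac{r\,\E\bigl[h_L(u)^{r-1}f_L(u)^{-1/k}\bigr]}
  {2\,\E h_L(u)^r}\in(0,\infty]\,.
\end{equation}
For $r=1$ this is the spherical mean of $f^{-1/(n-1)}$ divided by the
mean width of $K$. A \emph{vertex} of a body is a point whose normal cone
has full dimension.

\begin{theorem}
  \label{thm:small}
  For every convex body $K$ we have $G(t)/t^2\to\Phi(K)$. Moreover,
  $G(t)/t$ has a finite limit, which is positive if and only if
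  $K\cap L$ has a vertex with positive probability.
\end{theorem}

\begin{proof}
Choose $a,\lambda$ with $a\B\subset K\subset\lambda a\B$. Every $K\cap L$
satisfies the same inclusions within $L$. Let $\rho$, $g$ and $g^*$ refer
to this body, and abbreviate $h=h_L(u)$.

The subspace $L\cap u^\perp$ is uniformly distributed. Given this
subspace, $u$ is uniform on the unit sphere of its $r$-dimensional
orthogonal complement. By polar coordinates in that complement, the
planes $\{x\in L:\ip xu=p\}$, $p>0$, weighted by $p^{r-1}dp$, generate
the motion invariant measure. Hence
\[
  G(t)=\frac r{\E h^r}\,
  \E\int_0^h(h-s)^{r-1}\mathbf 1_{\{\rho(u,s)\leq t\}}\,ds\,.
\]
Almost surely Lemma~\ref{lem:point} applies, and then $\rho(u,0)=0$. For
$t<a$, concavity shows that the indicator selects an interval $[0,s_t]$
with $\rho(u,s_t)=t$. By \eqref{eq:concave}, $s_t\leq\lambda t$. Since
$h\geq a$,
\begin{equation}
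  \label{eq:Gst}
  G(t)\sim r\,\E(h^{r-1}s_t)/\E h^r\,.
\end{equation}
Lemma~\ref{lem:point} gives $s_t/t^2\to g(u)/2$ almost surely. If
$\Phi(K)=\infty$, the first claim follows from Fatou's lemma. Otherwise
$\E g(u)<\infty$, and Lemma~\ref{lem:max}, applied in each $L$, gives
$\E g^*(u)<\infty$. As $s_t/t^2\leq g^*(u)$, dominated convergence
applies.

For the second claim, $s_t/t$ is bounded by $\lambda$ and converges to
the reciprocal of $\lim_{s\downarrow0}\rho(u,s)/s$. This last limit is
the radius of the section at depth $1$ of the cone generated by
$(K\cap L)-x_0$, where $x_0=\nabla h_L(u)$. It is finite exactly when
that section is bounded, which means that $u$ is interior to the normal
cone at $x_0$. Now use \eqref{eq:Gst} again.
\end{proof}

By Theorem~\ref{thm:small}, $c^{-1}t^2\leq G(t)\leq ct$ on $(0,1]$. Thus
the \emph{shape exponent}
\begin{equation}
  \label{eq:gamma}
  \gamma=\sup\{p:\ \E T^{-p}<\infty\}
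\end{equation}
always lies in $[1,2]$. We call $K$ \emph{tame} (for the given $k$) if
\begin{equation}
  \label{eq:tame}
  G(t)\sim b\,t^\gamma|\log t|^j\quad\text{for some $b>0$ and some
  integer $j\geq0$}\,.
\end{equation}
The exponent in a relation of this form necessarily equals
\eqref{eq:gamma}.

Theorem~\ref{thm:small} supplies two classes of tame bodies. Polytopes,
and for $r=1$ all bodies with a vertex, have $(\gamma,j)=(1,0)$. The
bodies with $(\gamma,j)=(2,0)$ are exactly those with $\Phi(K)<\infty$,
and for them $b=\Phi(K)$. This second class contains every body in which
a ball of some radius $\eps>0$ rolls freely, in particular every body
with $C^2$ boundary. Indeed, the inner ball at $x\in\partial K\cap L$,
with outer unit normal $\nu$, meets $L$ in a ball of radius at least
$\eps\ip x\nu/|x|\geq\eps/\lambda$. Hence $f_L\geq(\eps/\lambda)^k$.

A third class consists of the semialgebraic bodies, those defined by a
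Boolean combination of finitely many polynomial inequalities. Here we use
the following theorem of Comte, Lion and Rolin \cite{clr}. If $(X_t)$ is
a semialgebraic family of sets of dimension at most $m$, contained in a
fixed ball, then $\mathcal H^m(X_t)$ is a polynomial in finitely many
globally subanalytic functions of $t$ and their logarithms. Such
functions have convergent Puiseux expansions at $0+$. So, if
$\mathcal H^m(X_t)>0$ for $t>0$, this measure is asymptotic to
$b\,t^p|\log t|^j$ with $b>0$, $p$ rational and $j\geq0$ an integer.

\begin{theorem}
  \label{thm:semi}
  Every semialgebraic convex body is tame, and its shape exponent is
  rational.
\end{theorem}

\begin{proof}
The section volume need not be a semialgebraic function of the plane, so
we approximate it. Let $T_N$ be the largest radius of the convex hull of
$N$ points in $K\cap E$, and let $G_N$ be its distribution function. The
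volume of such a hull is the largest total volume of non-overlapping
$k$-simplices spanned by the points. It is thus a semialgebraic function
of the points.

Parametrize the planes as $E=\vartheta(\R^k\times\{y\})$ with
$(\vartheta,y)\in O(n)\times\R^r$. Hausdorff measure on this algebraic
manifold induces the motion invariant measure. By the Tarski--Seidenberg
theorem, $T_N$ is semialgebraic in $(\vartheta,y)$. Since $G_N\geq G>0$,
the theorem quoted above gives $G_N(t)\sim b_Nt^{p_N}|\log t|^{j_N}$.

Given $\eps\in(0,1)$, we have $(1-\eps)T\leq T_N\leq T$ for all large
$N$, uniformly in $E$. This holds because volume ratios are affine
invariant, and by John's theorem it suffices to approximate bodies from a
compact family. Hence
\[
  G_N((1-\eps)t)\leq G(t)\leq G_N(t)\,.
\]
It follows that $(p_N,j_N)$ equals a fixed pair $(p,j)$ for all large
$N$. Moreover, the upper and lower limits of $G(t)/(t^p|\log t|^j)$ lie
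in $[(1-\eps)^pb_N,b_N]$. They are therefore positive and finite, and
they coincide because $\eps$ is arbitrary.
\end{proof}

For example, a circular cylinder of finite height in $\R^3$ has
$(\gamma,j)=(4/3,0)$ when $k=2$. For almost every $u$, its shallow
sections project onto circular segments of height proportional to $s$. So
$s_t/t^{4/3}$ has a positive limit. Every cap of depth $s\leq h(u)$
contains the product of a circular segment and an interval, both of
height at least $s/c$. Hence $\vol C(u,s)\geq s^{5/2}/c$, and
\eqref{eq:concave} gives $s_t\leq c\,t^{4/3}$. The claim follows from
\eqref{eq:Gst} by bounded convergence.

\section{Tail behaviour of the profile radii}
\label{sec:tail}

From now on let
\[
  V(t)=\int_{(0,t]}x^r\,dF(x)\,,
\]
so that $M_rF^{(r)}$ is the function $Q$ of Section~\ref{sec:rv}. Define
the set of \emph{exceptional indices}
\[
  Z(K)=\{\beta\in[1,\gamma):\ \E T^{-\beta-i\theta}=0\text{ for some }
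  \theta\in\R\}\,.
\]
It is at most countable, because $\E T^{-z}$ is analytic for
$\operatorname{Re}z<\gamma$ and equals $1$ at $z=0$.

\begin{theorem}
  \label{thm:main}
  Let $K$ be a convex body with shape exponent $\gamma$, and let
  $F(0)=0$ and $M_r<\infty$.
  \begin{enumerate}
  \item[(a)] If $F^{(r)}\in\D(H)$, then $H$ is of type $H_{2,\beta}$ with
    $\min\{r,\gamma\}\leq\beta\leq\gamma$. In particular, $\beta<\gamma$
    is possible only for $r=1$.
  \item[(b)] Let $r=1$ and $1\leq\beta<\gamma$. If $V\in\RV_0(\beta)$,
    then $F^{(1)}\in\D(H_{2,\beta})$ and
    \[
      F^{(1)}(t)\sim\E(T^{-\beta})\,V(t)/M_1\,.
    \]
    The converse implication, from $F^{(1)}\in\D(H_{2,\beta})$ to
    $V\in\RV_0(\beta)$, holds for all $F$ if and only if
    $\beta\notin Z(K)$.
  \item[(c)] Let $r=1$ and $1<\beta<\gamma$. Then $V\in\RV_0(\beta)$ if
    and only if $F\in\D(H_{2,\beta-1})$ and $\eta=0$. Whether or not
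    $\beta$ is exceptional, $F^{(1)}\in\D(H_{2,\beta})$ implies
    $F(t)\asymp F^{(1)}(t)/t$.
  \item[(d)] Let $K$ be tame, with $b$ and $j$ as in \eqref{eq:tame}.
    Then $F^{(r)}\in\D(H_{2,\gamma})$ if and only if
    \[
      U(t)=\int_{(t,\infty)}x^{r-\gamma}\log^j(x/t)\,dF(x)
    \]
    is slowly varying, and then $F^{(r)}(t)\sim b\,t^\gamma U(t)/M_r$.
    The condition holds, with $U(t)\sim M_{r-\gamma}|\log t|^j$, whenever
    $M_{r-\gamma}<\infty$. In particular it holds for every $F$ if
    $r\geq\gamma$.
  \end{enumerate}
\end{theorem}

\begin{proof}
Since $G>0$ on $(0,\infty)$, the lower endpoint of $F^{(r)}$ is $0$. Thus
$F^{(r)}\in\D(H_{2,\beta})$ is equivalent to $Q\in\RV_0(\beta)$.

(a) By \eqref{eq:wicksell}, the moment of order $-p$ of $F^{(r)}$ equals
$\E(T^{-p})M_{r-p}/M_r$. It is finite for $0\leq p<\min\{r,\gamma\}$ and
infinite for $p>\gamma$. The facts recalled in Section~\ref{sec:rv} give
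the claim.

(b) The direct implication is Lemma~\ref{lem:sub}(i), and the converse
for $\beta\notin Z(K)$ is Lemma~\ref{lem:sub}(ii). Suppose now that
$\E T^{-\beta-i\theta}=0$, so that $\theta\neq0$. We adapt the
construction of \cite[Theorem~2.1]{jmrs}. Put
$\ell(x)=(1-\log x)^{-2}$ and let $F$ have the density
\[
  \kappa\,x^{\beta-2}\ell(x)\bigl(1+\cos(\theta\log x)\bigr)\,,
  \quad0<x<1\,,
\]
where $\kappa$ is a normalizing constant. The factor $\ell$ ensures
integrability when $\beta=1$. Substituting $x=ty$ in the integral
defining $V$ gives
\[
  V(t)=\kappa\,t^\beta\ell(t)\bigl(\psi(t)+o(1)\bigr)\,,\qquad
  \psi(t)=\frac1\beta+\operatorname{Re}\frac{t^{i\theta}}{\beta+i\theta}\,.
\]
The function $\psi$ is positive, nonconstant and periodic in $\log t$.
Hence $V$ is not regularly varying. Dominated convergence, justified by
\eqref{eq:potter} with $\beta+\delta<\gamma$, nevertheless yields
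\[
  \frac{Q(t)}{\kappa\,t^\beta\ell(t)}
  =\E\bigl[T^{-\beta}\psi(t/T)\bigr]+o(1)
  =\frac{\E T^{-\beta}}\beta+o(1)\,.
\]
So $Q\in\RV_0(\beta)$, and the converse fails.

(c) By Fubini's theorem,
\begin{equation}
  \label{eq:VF}
  V(t)=tF(t)-\int_0^tF(x)\,dx\,,\qquad
  F(t)=\frac{V(t)}t+\int_0^t\frac{V(x)}{x^2}\,dx\,.
\end{equation}
For every $\beta>1$, Karamata's theorem applied to these identities shows
that $V\in\RV_0(\beta)$ if and only if $F\in\RV_0(\beta-1)$. If
$Q\in\RV_0(\beta)$ with $1<\beta<\gamma$, then $V\asymp Q$ by
Lemma~\ref{lem:sub}(iii). The second identity and Karamata's theorem now
give $F(t)\asymp Q(t)/t$.

(d) The equivalence and the asymptotic formula are
Lemma~\ref{lem:crit}. For $t<1/e$ and $x>t$,
\[
  x^{r-\gamma}\,\frac{\log^j(x/t)}{|\log t|^j}
  \leq x^{r-\gamma}(1+\log^+x)^j\leq x^{r-\gamma}+c\,x^r\,.
\]
If $M_{r-\gamma}<\infty$, dominated convergence therefore gives
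$U(t)/|\log t|^j\to M_{r-\gamma}$.
\end{proof}

Some assumption on $K$ is needed in (d), even for particles of constant
size $1$, where $F^{(r)}=G$. To see this, note that the law of $T$
depends weakly continuously on $K$, since almost every plane either
misses $K$ or meets its interior. For $m\geq1$, the sets
\[
  \bigcup_{0<t<1/m}\{K:\ \P(T<t)>t^{1+1/m}\}\,,\qquad
  \bigcup_{0<t<1/m}\{K:\ \P(T\leq t)<t^{2-1/m}\}
\]
are therefore open in the Hausdorff metric. They are also dense, because
by Theorem~\ref{thm:small} they contain all polytopes and all $C^2$
bodies, respectively. For a typical body in the sense of Baire category,
$\log G(t)/\log t$ thus has lower limit $1$ and upper limit $2$. Such a
$G$ lies in no domain of attraction.

The exceptional indices in (b) cannot be ignored either. They occur for
one of the standard particle shapes.

\begin{theorem}
  \label{thm:spheroid}
  Let $n=3$, $k=2$, and let $I\subset(1,2)$ be a nonempty open interval.
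  Every sufficiently elongated prolate spheroid has an exceptional index
  in $I$.
\end{theorem}

\begin{proof}
Let $K$ have semi-axes $e^{Y/2},1,1$ with $Y>0$. It is smooth, so
$\gamma=2$. Its support function satisfies $h(u)^2=1+(e^Y-1)u_1^2$, where
$|u_1|$ is uniform on $[0,1]$. The section at distance $p$ from the
centre has squared radius $e^{Y/2}h^{-1}(1-p^2/h^2)$. Integration over
$p$ shows that $\E T^{-z}$, $\operatorname{Re}z<2$, contains the factor
$\E h(u)^{1+z/2}$. After the substitution $h^2=e^y$, this factor is a
positive multiple of
\[
  J(v)=\int_0^Ye^{vy}(1-e^{-y})^{-1/2}\,dy\,,\qquad v=1+z/4\,.
\]
Write $(1-w)^{-1/2}=\sum_{m\geq0}c_mw^m$, where $c_0=1$ and
$0<c_m\leq1$. For $\operatorname{Re}v<0$, subtracting the integral over
$(Y,\infty)$ from that over $(0,\infty)$ gives
\[
  J(v)=B(-v,\tfrac12)+\sum_{m\geq0}c_m\frac{e^{(v-m)Y}}{v-m}\,,
\]
with $B$ the beta function. By analytic continuation this holds whenever
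$\operatorname{Im}v>0$.

Fix $\beta_0\in I$. Put $v_0=1+\beta_0/4$, $\tau=e^{2v_0Y}/\pi$ and
$v=v_0+i\tau+\zeta/Y$ with $|\zeta|\leq5$. As $Y\to\infty$, uniformly in
$\zeta$, the series is asymptotic to $e^{vY}/(i\tau)$, and Stirling's
formula gives $B(-v,\frac12)\sim\sqrt\pi\,(-i\tau)^{-1/2}$. By the choice
of $\tau$, these two expressions have equal modulus at $\zeta=0$. Hence
there are $\phi_Y\in[-\pi,\pi]$ such that, uniformly in $\zeta$,
\[
  J(v)/B(-v,\tfrac12)=1-e^{\zeta-i\phi_Y}+o(1)\,.
\]
For large $Y$, Rouch\'e's theorem gives a zero with
$|\zeta-i\phi_Y|<1$. The corresponding zero $z=4(v-1)$ of $\E T^{-z}$
satisfies $|\operatorname{Re}z-\beta_0|<4/Y$.
\end{proof}

Spheres have no exceptional indices, so for them the classification is
complete.

\begin{corollary}
  \label{cor:spheres}
  Let $K$ be the unit ball. If $r\geq2$, then $F^{(r)}\in\D(H_{2,2})$ for
  every $F$. If $r=1$, the only possible limit laws are $H_{2,\beta}$
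  with $1\leq\beta\leq2$, and $F^{(1)}\in\D(H_{2,\beta})$ if and only if
  \[
    \begin{cases}
      t^{-1}\int_{(0,t]}x\,dF(x)\ \text{is slowly varying}\,,&\beta=1\,,\\[2pt]
      F\in\D(H_{2,\beta-1})\ \text{and}\ \eta=0\,,&1<\beta<2\,,\\[2pt]
      \int_{(t,\infty)}x^{-1}\,dF(x)\ \text{is slowly varying}\,,&\beta=2\,.
    \end{cases}
  \]
\end{corollary}

\begin{proof}
Here $G(t)\sim rt^2/2$, so $(\gamma,j)=(2,0)$. For $r=1$,
\[
  \E T^{-z}=\int_0^1(1-p^2)^{-z/2}\,dp
  =\frac{\sqrt\pi\,\Gamma(1-z/2)}{2\,\Gamma((3-z)/2)}\,,
\]
which has no zero with $\operatorname{Re}z<2$. Apply
Theorem~\ref{thm:main}.
\end{proof}

For instance, $F(t)=(1-\log t)^{-1}$ on $(0,1]$ gives the exponential
limit $\beta=1$, which does not arise in \cite{km}. The distribution with
mass $2^{-m}$ at $2^{-m}$, $m\geq1$, gives $\beta=2$ although
$M_{-1}=\infty$. Neither of these size distributions lies in a domain of
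attraction.

The next corollary reduces to the results of \cite{km} when $K$ is a
ball.

\begin{corollary}
  \label{cor:km}
  Let $K$ be tame, for example semialgebraic or with $\Phi(K)<\infty$.
  If $F\in\D(H_{2,\alpha})$ and $\eta=0$, then
  $F^{(r)}\in\D(H_{2,\beta})$ with $\beta=\min\{\alpha+r,\gamma\}$. If
  $\eta>0$ or $F\in\D(H_3)$, then $F^{(r)}\in\D(H_{2,\gamma})$.
\end{corollary}

\begin{proof}
If $\eta>0$, $F\in\D(H_3)$ or $\alpha+r>\gamma$, then
$M_{r-\gamma}<\infty$ and Theorem~\ref{thm:main}(d) applies. Otherwise
$\alpha+r\leq\gamma\leq2$, so $r=1$. For $\alpha+1<\gamma$ use parts (b)
and (c). For $\alpha+1=\gamma$, we have $V\in\RV_0(\gamma)$ by
\eqref{eq:VF}, and $\E T^{-\gamma}=\infty$ by \eqref{eq:tame}. Fatou's
lemma then gives $Q(t)/V(t)=\E[V(t/T)/V(t)]\to\infty$, and
Lemma~\ref{lem:crit} completes the proof.
\end{proof}

The last corollary requires no regularity of either the shape or the size
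distribution.

\begin{corollary}
  \label{cor:root}
  Let $K$ be any convex body, and let $W_N$ be the minimum of $N$
  independent observations from $F^{(r)}$. If $\Phi(K)$ and $M_{r-2}$ are
  both finite, then
  \[
    \lim_{N\to\infty}\P(\sqrt N\,W_N\leq x)
    =1-\exp\Bigl(-\frac{\Phi(K)M_{r-2}}{M_r}\,x^2\Bigr)\,,\quad x>0\,.
  \]
  Otherwise $\sqrt N\,W_N\to0$ in probability.
\end{corollary}

\begin{proof}
We have $F^{(r)}(t)/t^2\to\Phi(K)M_{r-2}/M_r$. If this limit is finite,
the convergence follows from Theorems~\ref{thm:small}
and~\ref{thm:main}(d). If it is infinite, apply Theorem~\ref{thm:small}
and Fatou's lemma in \eqref{eq:wicksell}. It remains to use
$\P(\sqrt N\,W_N>x)=(1-F^{(r)}(x/\sqrt N))^N$.
\end{proof}

\end{document}
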